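# Easy Data Without Probability: A Darmois–Skitovich Theorem for Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The Darmois–Skitovich theorem tells us when independent sources can be recovered from their mixture. It concerns distributions, and says nothing about a given recording. We prove a version that holds for every individual $d\times T$ array and every invertible mixing matrix, provided that the array, the matrix and its inverse are polynomially bounded. The distance from an array to a class of smooth models is measured by excess description length. If an array and a substantial remixing of its rows are both nearly independent in this sense, then two of its rows are nearly Gaussian processes with proportional covariances. The bound is linear, up to factors polynomial in $d$ and $\log T$, and it has a converse. Neither stationarity nor any limit on temporal dependence is required. As a consequence, maximum likelihood with any smooth computable forecaster satisfies an error bound on every such data set. The bound depends on the forecaster only through its program length and its loss on the true sources.

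## 1 Introduction

In independent component analysis (ICA) one observes $x=As$ and wants to find the nonsingular matrix $A$. The rows of $s\in\mathbb R^{d\times T}$ are the sources, and they are supposed to be independent. Huang, György and Szepesvári [2015a] point out that this supposition is empty for a fixed array, because constants are always independent. They ask what makes a particular array easy, and propose to study the question as in online learning, without probabilistic assumptions. Their answer is a sufficient condition on the first four empirical moments.

Is there a condition that is also necessary? Empirical moments cannot supply one, because they ignore the order of time. Gaussian sources with different spectra have no excess kurtosis, and independent random walks are empirically correlated, yet time structure can be used to separate such signals. For known distributions the obstruction is classical: two Gaussian sources with proportional covariance matrices [Ghurye and Olkin, 1962]. With arbitrary temporal dependence, however, a recording is a single point in $\mathbb R^{dT}$, and it does not determine a distribution. Could an individual recording be ambiguous for some entirely different reason?

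We show that, for smooth models and polynomially bounded data, it cannot. Call an array nearly independent if coding its rows separately is almost as good as any way of coding it. If two substantially different unmixings of the same data are both nearly independent, then two of the sources are coded almost optimally by Gaussians with proportional covariances. The loss in this implication is only polylogarithmic in $T$. It therefore covers periodic signals, whose useful information may be far smaller than their length.

### 1.1 Notation

Row $j$ of an array $y$ is $y_j\in\mathbb R^T$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. Logarithms are natural. Differential entropy, Shannon entropy, mutual information and relative entropy are denoted by $h$, $\mathsf H$, $I$ and $\mathrm{KL}$. We put
$$\mathrm{TC}(X)=\sum_j h(X_j)-h(X),\qquad \mathbb V(\xi\mid Y)=\mathbb E\|\xi-\mathbb E[\xi\mid Y]\|^2 .$$
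The maximal correlation of $X_1,X_2$ is the supremum of the correlations between $f(X_1)$ and $g(X_2)$. Throughout, $d\ge2$ and $M\ge dT$ is an integer. The letter $C$ denotes constants that depend only on a fixed universal prefix machine and may change from line to line.

## 2 Main Results

A *model* is a program that evaluates a continuous probability density $P$ at rational points to any requested accuracy. Its length in nats is $K(P)$, so $\sum_Pe^{-K(P)}\le1$. The description length of a vector or array is
$$L(y)=\inf_P\{K(P)-\log P(y)\}.$$
The *misfit* of $P$ on $y$ is
$$R_P(y)=2K(P)-\log P(y)-L(y)\ \ge\ K(P).$$
It is small when $P$ is simple and no model codes $y$ much better. Charging twice for $P$ prevents a model from fitting the data by memorizing it.

A *product model* has the form $P(y)=\prod_jP_j(y_j)$, and its program also evaluates each factor. Within a row, any temporal dependence is allowed. The model is *$M$-regular* if its factors are positive, continuously differentiable, and satisfy
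$$\|\nabla\log P_j(v)\|\le M(1+\|v\|).$$
For example, this condition holds for every distribution on the ball of radius $M$ convolved with standard Gaussian noise.

A product model is a *$(j,l)$-twin* if $P_j$ and $P_l$ are Gaussian with proportional covariance matrices. Their means are arbitrary. Our two measures of the data are
$$\mathrm{dep}_M(y)=\inf_{P\ M\text{-regular product}}R_P(y),\qquad \mathrm{gap}_{jl}(y)=\inf_{P\ M^{c_0}\text{-regular }(j,l)\text{-twin}}R_P(y),$$
where $c_0$ is a sufficiently large absolute constant. Let $\mathrm{gap}(y)=\min_{j\ne l}\mathrm{gap}_{jl}(y)$.

The scale of a source is arbitrary, so we need a unit in which to measure mixing. We use its unpredictability, $\sigma_j=\exp(L(y_j)/T)$, which is positive when $\mathrm{dep}_M(y)<\infty$. For an invertible matrix $B$, let $\bar B$ be $B\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with its rows scaled to unit length. Thus $\bar B_{ij}^2$ is the share of source $j$ in row $i$ of $By$.

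**Theorem 2.1.** *Let $\|y\|\le M$ and $\mathrm{dep}_M(y)<\infty$.*

*(a) If $\|B\|_2,\|B^{-1}\|_2\le M$, then for all $i$ and $j\neq l$,*
$$\min(\bar B_{ij}^2,\bar B_{il}^2)\,\mathrm{gap}_{jl}(y)\le Cd^2\log^2M\,\big(\mathrm{dep}_M(y)+\mathrm{dep}_M(By)+d^2\log M\big).$$

*(b) If $\mathrm{gap}_{jl}(y)+\log M\le T$, there is a matrix $B$ with $\|B^{\pm1}\|_2\le M^C$ and $\bar B_{jj}^2,\bar B_{jl}^2\ge1/C$ such that*
$$\mathrm{dep}_{M^C}(By)\le C(\mathrm{gap}_{jl}(y)+\log M).$$

The data $x=As$ can also be explained as $(AB^{-1})(Bs)$. By (a), when $\mathrm{gap}(s)$ is much larger than $\mathrm{dep}_M(s)$ and the logarithmic terms, every explanation that substantially mixes two sources is far from independent. By (b), a small gap produces a competing explanation.

The next theorem turns this into a guarantee for the algorithm of Section 3. Following Huang et al. [2015a], $d(\hat A,A)$ denotes the largest column error after the best permutation and rescaling of the columns of $\hat A$.

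**Theorem 2.2.** *Let $P$ be any $M$-regular product model. Let $x=As$ with $\|s\|,\|A\|_2,\|A^{-1}\|_2\le M$ and $0<\mathrm{gap}(s)<\infty$. Put*
$$\epsilon^2=Cd^4\log^2M\;\frac{R_P(s)+d^2\log M}{\mathrm{gap}(s)} .$$
*Suppose $\epsilon\le1/2$. If $\hat A$ is the output of Algorithm 1 and $B=\hat A^{-1}A$, then $\bar B$ is within Frobenius distance $\epsilon$ of a signed permutation matrix, and*
$$d(\hat A,A)\le2\epsilon\,\|A\|_2\,\frac{\max_j\sigma_j}{\min_j\sigma_j}.$$

When the sources are random, both measures behave as they should.

**Proposition 2.3.** *Let $s$ have any density $P_*$, let $P$ be a product model, and put $r=\log(P_*(s)/P(s))$. Let $\beta$ be the supremum of $\int\sqrt{P_*Q}$ over all twins $Q$. With probability at least $1-2\alpha$,*
$$R_P(s)\le2K(P)+r+\log(1/\alpha),\qquad \mathrm{gap}(s)\ge2\log(\alpha/\beta)-K(P)-r .$$

*Proof.* Apply Markov's inequality to $\sum_Qe^{-K(Q)}Q(s)/P_*(s)$ and to $\sum_{Q\text{ twin}}e^{-K(Q)}\sqrt{Q(s)/P_*(s)}$. Their means are at most $1$ and $\beta$. For the second claim, also use $L(s)\le K(P)-\log P(s)$. ∎

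For example, suppose that in every row but at most one there are $m$ fixed times at which the conditional density $f$ of the sample, given the row's past, satisfies $\int\sqrt{fg}\le b<1$ for all Gaussian densities $g$. Conditionals of Gaussians are Gaussian, so integrating backwards in time gives $\beta\le b^m$. Fix $d$, $b$ and $\alpha$, let $M$ be polynomial in $T$, and suppose that $K(P)+r$ is polylogarithmic. Then $\epsilon\le\mathrm{polylog}(T)/\sqrt m$ once $m$ exceeds a polylogarithmic threshold.

Taking $m=T$ gives the usual rate, up to logarithms, without stationarity or ergodicity. The example also covers independent random $\pm1$ waveforms of period $m$, each in its own unit Gaussian noise, even when $m$ is only polylogarithmic in $T$.

Three restrictions should be kept in mind:

- Sensor noise $\varepsilon$ is treated as part of the sources, by replacing $s$ with $s+A^{-1}\varepsilon$. Any dependence it creates is charged to the misfit.
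- A perfectly noiseless simple signal has large misfit under every regular model.
- A waveform with a very short description, observed in Gaussian noise, is just a Gaussian with a known mean. Two such signals are twins, since their sum and difference are equally simple. Methods that ignore time order can still prefer one explanation. In our framework this corresponds to reading the signals at random times, so that the waveform becomes a non-Gaussian distribution.

## 3 An ICA Algorithm for Individual Sequences

A sequential forecaster for a single signal defines a density $P_j$, and $-\log P_j(v)$ is its cumulative logarithmic loss on $v$. The algorithm looks for the unmixing on which the forecasters do best.

**Algorithm 1** Maximum likelihood ICA with arbitrary forecasters

**input** $x$, the bound $M$, and an $M$-regular product model $P$.
**output** An estimate of $A$.

1. List the matrices $W$ with entries in $M^{-C}\mathbb Z$ and $\|W^{\pm1}\|_2\le2M$.
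2. For each, evaluate $-\sum_j\log P_j((Wx)_j)-T\log|\det W|$ to accuracy $1/4$.
3. Return $\hat A=\hat W^{-1}$, where $\hat W$ has the smallest value.

The objective has gradient at most $M^{O(1)}$ near $A^{-1}$. Hence $B=\hat WA$ satisfies
$$|\det B|^TP(Bs)\ge e^{-1}P(s).\tag{1}$$
The analysis uses only (1) and the norm bounds, so it applies to any optimizer that achieves them. The search above takes $M^{O(d^2)}$ evaluations, which is polynomial only for fixed $d$. The uncomputable quantity $L$ appears only in the analysis.

The numerator in Theorem 2.2 can be read from the identity
$$R_P(s)=2K(P)+\sum_j\big[-\log P_j(s_j)-L(s_j)\big]+\Big[\sum_jL(s_j)-L(s)\Big].$$
The middle term is the regret of the forecasters on the true sources. The last term is the information that the sources share. Nothing is assumed about how well the forecasters predict mixtures.

### 3.1 Related Works

Comon [1994] based the identifiability of ICA on the Darmois–Skitovich theorem, whose vector form is due to Ghurye and Olkin [1962]. Cardoso [2001] describes non-Gaussianity, nonstationarity and spectral diversity as three routes to separation. Pham [2002] studies information rates of stationary sources. These works assume a probabilistic model. Huang et al. [2015a,b] do not, and their algorithm is polynomial in $d$, but their condition involves only instantaneous moments.

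Pajunen [1998] proposed to separate signals by minimizing their algorithmic complexity. To our knowledge, Theorem 2.1 is the first characterization of the individual signals on which such a principle fails. Our definitions follow algorithmic statistics [Gács et al., 2001]. The double charge for the model appears in Antunes and Fortnow [2009], and the regularity condition in Polyanskiy and Wu [2016]. Passing from one string to the uniform distribution on similar strings is a device of Hammer et al. [2000].

Section 4 is related to the stability of the entropy power inequality. Courtade et al. [2018] and Eldan and Mikulincer [2020] treat independent vectors under log-concavity or spectral gap assumptions. The latter control the deficit through fluctuations of a conditional covariance, as we do. Eldan et al. [2020] proposed low-entropy Gaussian mixtures as the right notion of stability for the logarithmic Sobolev inequality. Mahvari and Kramer [2023] and El Fartass et al. [2026] give stability results in fixed dimension. We need a nearly dimension-free estimate for *dependent* rows and a general matrix. Our final covering statement is similar in spirit to the polynomial Freiman–Ruzsa theorem [Gowers et al., 2025], which we do not use.

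## 4 Nearly Independent Distributions

For a random vector $X$, define
$$\Gamma_\Sigma(X)=\inf\Big\{I(X;W)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid W)\,\big\|\,\mathcal N(m(W),\Sigma)\big)\Big\},$$
where the infimum is over auxiliary variables $W$ and functions $m$.

**Proposition 4.1.** *Let $X=S+\eta G$ be a random $d\times T$ array, where $S$ is bounded, $G$ is an independent standard Gaussian array, and $\mathrm{Cov}(X)\preceq\kappa\eta^2\mathrm{Id}$. Let $U$ be invertible with unit rows. Suppose that $X_1,X_2$ have maximal correlation at most $1/2$, and that for some $\ell\in\mathbb R$ and $\delta\ge d$,*
$$h(X_a)\le\ell\ \text{ for all }a,\qquad h(X)\ge d\ell-\delta,\qquad \mathrm{TC}(UX)\le\delta .$$
*Put $\lambda=\log(2T\kappa)$. Then $T\|U^\top U-\mathrm{Id}\|^2\le Cd^3\lambda\delta$, and there is $\Sigma\succ0$ such that for every $i$,*
$$\min(U_{i1}^2,U_{i2}^2)\,\big(\Gamma_\Sigma(X_1)+\Gamma_\Sigma(X_2)\big)\le Cd^2\lambda^2\delta .$$

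The rest of this section proves the proposition. Note that the hypotheses imply $\mathrm{TC}(X)\le\delta$.

### 4.1 Heat flow and normalization

Given a random vector in $\mathbb R^n$, let $Z_t$ be that vector plus an independent standard Brownian motion at time $t$, and let $f_t$ be its density. Put
$$\rho_t=\nabla\log f_t(Z_t),\quad H_t=-\nabla^2\log f_t(Z_t),\quad J_t=\mathbb E\rho_t\rho_t^\top=\mathbb EH_t,\quad \omega(t)=\mathbb E\|H_t-J_t\|^2 .$$
We use the following standard facts [Stam, 1959; Guo et al., 2005; Eldan et al., 2020].

- $\frac d{dt}h(Z_t)=\frac12\operatorname{tr}J_t$, $\ h(Z_t)-\frac n2\log(2\pi et)\to0$, and $J_t'=-\mathbb EH_t^2$.
- For $r\ge t$, $\mathbb E[\rho_t\mid Z_r]=\rho_r$ and $\mathbb E[Z_t\mid Z_r]=Z_r+(r-t)\rho_r$. Also $\mathbb EZ_t\rho_t^\top=-\mathrm{Id}$.
- A Fisher information matrix is at least the inverse covariance. It is at most $N^{-1}$ if the vector has an independent $\mathcal N(0,N)$ summand.
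- If $\rho^V_t$ is the score conditional on side information $V$ about the initial vector, then $\mathbb E\|\rho_t^V-\rho_t\|^2=-2\frac d{dt}I(Z_t;V)$.

For a symmetric matrix $\Phi$ these facts give
$$\mathbb E[\rho_t+\Phi Z_t\mid Z_r]=\Phi Z_r+(\mathrm{Id}+(r-t)\Phi)\rho_r.\tag{2}$$
Differentiating the second moment of the right side in $r$ yields
$$\mathbb V(\rho_t+\Phi Z_t\mid Z_{t'})=\int_t^{t'}\mathbb E\big\|\Phi-(\mathrm{Id}+(r-t)\Phi)H_r\big\|^2dr.\tag{3}$$

Let $J(N)$ be the Fisher information matrix of $X_1$ plus independent $\mathcal N(0,N)$ noise. The continuous map $N\mapsto J(N)^{-1}-N$ sends $\{\eta^2\mathrm{Id}\preceq N\preceq\kappa\eta^2\mathrm{Id}\}$ into itself. Let $\Sigma$ be a fixed point, which exists by Brouwer's theorem.

Apply $\Sigma^{-1/2}$ to every row. The entropy hypotheses persist with $\ell$ shifted, and it remains to bound $\Gamma_{\mathrm{Id}}$. With an extra subscript indicating the row, we now have
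$$J_{1,1}=\tfrac12\mathrm{Id},\qquad \frac{\mathrm{Id}}{t+\kappa}\preceq J_t\preceq\frac{\mathrm{Id}}{t+1/\kappa}.\tag{4}$$
The second statement holds for each row and for the whole array.

### 4.2 The scores are nearly additive

We drop $t$ from the notation where convenient. Let $\rho^{(a)}$ be block $a$ of the joint score and $\rho_a$ the score of row $a$ alone. Then $\mathbb E[\rho^{(a)}\mid Z_a]=\rho_a$, so
$$\sum_a\int_0^\infty\mathbb E\|\rho^{(a)}-\rho_a\|^2dt=2\,\mathrm{TC}(X)\le2\delta.\tag{5}$$
Put $\Delta=U^\top U-\mathrm{Id}$, which has trace zero. Define
$$g_{ab}=\mathbb E\langle\rho^{(a)},\rho^{(b)}\rangle,\qquad \mathcal V_i=\mathbb V\Big(\sum_aU_{ia}\rho^{(a)}\,\Big|\,(UZ)_i\Big).$$
The conditional expectation in $\mathcal V_i$ is the score of $(UZ)_i$. This process is itself a standard heat flow, because the rows of $U$ have unit length. Therefore
$$\sum_i\int_0^\infty\mathcal V_i\,dt=2\,\mathrm{TC}(UX)+T\log\det(\mathrm{Id}+\Delta)+\int_0^\infty\sum_{a,b}\Delta_{ab}\,g_{ab}\,dt .$$
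The eigenvalues of $\mathrm{Id}+\Delta$ lie in $(0,d]$, so $\log\det(\mathrm{Id}+\Delta)\le-\|\Delta\|^2/(2d)$.

Consider the diagonal terms. Since $\operatorname{tr}\Delta=0$, we may subtract from each $g_{aa}$ the Fisher information along the heat flow of an isotropic Gaussian with entropy $\ell$. The resulting integrals equal
$$\int_0^\infty\mathbb E\|\rho^{(a)}-\rho_a\|^2dt+2(\ell-h(X_a)).$$
They are nonnegative and sum to $2(d\ell-h(X))\le2\delta$. The diagonal terms thus contribute at most $2d\delta$.

For $a\ne b$ we have $g_{ab}=\mathbb E\langle\rho^{(a)}-\rho_a,\rho^{(b)}\rangle$. On $t\le T\kappa$ use Cauchy–Schwarz, (4) and (5). On $t\geq T\kappa$ use $|g_{ab}|\le T\kappa/t^2$, which follows from (4). This gives
$$\sum_{a\ne b}\Big(\int_0^\infty g_{ab}\,dt\Big)^2\le CdT\lambda\delta+2d^2 .$$
By the inequality $uv\le\frac T{4d}u^2+\frac dTv^2$, we conclude that
$$\sum_i\int_0^\infty\mathcal V_i\,dt+\frac T{4d}\|\Delta\|^2\le Cd^2\lambda\delta.\tag{6}$$
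This proves the first claim of the proposition.

Now fix $i$ with $U_{i1}U_{i2}\ne0$. Let $(u_1,u_2)$ be the unit vector in the direction $(U_{i1},U_{i2})$. Put $p_a=u_a^2$, $Y=u_1Z_{1,t}+u_2Z_{2,t}$ and $V=(X_3,\dots,X_d)$, and define
$$\mathcal E(t)=\mathbb V(u_1\rho_{1,t}+u_2\rho_{2,t}\mid Y,V),\qquad \mathcal D=\delta+\int_0^\infty\mathcal E\,dt.$$
In $\mathcal V_i$, replace joint scores by marginal scores using (5). Then also condition on the other rows and their Brownian motions. By (6),
$$(U_{i1}^2+U_{i2}^2)\,\mathcal D\le Cd^2\lambda\delta.\tag{7}$$

### 4.3 The Hessians are nearly deterministic

We show that
$$p_1p_2\,t\,\|J_{1,t}-J_{2,t}\|^2\le\mathcal E(t),\qquad p_1p_2\int_0^\infty t\,\omega_a(t)\,dt\le C\mathcal D\quad(a=1,2).\tag{8}$$

Fix $t$. Put $\Phi=p_1J_{1,t}+p_2J_{2,t}$ and $r_a=\rho_{a,t}+\Phi Z_{a,t}$. Then $\mathcal E=\mathbb V(u_1r_1+u_2r_2\mid Y,V)$. Write $Z_{a,t}=X_a+\sqrt t\,G_a$. As in Barron [1986], expand in orthonormal Hermite polynomials:
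$$r_a=\sum_\alpha c_{a,\alpha}(X_a)\,\mathrm{He}_\alpha(G_a).$$
With $G'=u_1G_1+u_2G_2$ we have $\mathbb E[\mathrm{He}_\alpha(G_a)\mid G']=u_a^{|\alpha|}\mathrm{He}_\alpha(G')$. Conditioning on all of $X$ therefore gives
$$\mathcal E\ge\sum_{\alpha\ne0}\mathbb E\Big[\sum_ap_a\|c_{a,\alpha}\|^2-\Big\|\sum_au_a^{|\alpha|+1}c_{a,\alpha}\Big\|^2\Big].$$

For $|\alpha|=n\ge2$, Cauchy–Schwarz shows that the bracket is at least
$$\sum_ap_a(1-p_a^{n-1})\|c_{a,\alpha}\|^2\ge\tfrac12\sum_ap_a(1-p_a^{n})\|c_{a,\alpha}\|^2.$$

The terms with $|\alpha|=1$ sum to $p_1p_2\mathbb E\|C_1-C_2\|^2$, where $C_a=\sqrt t\,(\Phi-\mathbb E[H_{a,t}\mid X_a])$. The bound on maximal correlation gives
$$\mathbb E\|C_1-C_2\|^2\ge t\|J_{1,t}-J_{2,t}\|^2+\tfrac12\sum_a\mathbb E\|C_a-\mathbb EC_a\|^2\ge\tfrac12\sum_a\mathbb E\|C_a\|^2 .$$
This proves the first part of (8). Putting $b_a=\mathbb E[r_a\mid Z_{a,p_at}]$, we also obtain
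$$\sum_ap_a\mathbb E\|r_a-b_a\|^2=\sum_{a,\alpha}p_a(1-p_a^{|\alpha|})\,\mathbb E\|c_{a,\alpha}\|^2\le2\mathcal E.\tag{9}$$
The differences $r_a-b_a$ are orthogonal, so $\mathbb V(u_1b_1+u_2b_2\mid Y,V)\le6\mathcal E$.

We can now move noise from one row to the other. The vector $Y$ equals $u_1Z_{1,p_1t}+u_2Z_{2,p_2t}$ plus independent Gaussian noise of variance $2p_1p_2t$. With $t'=(1+p_2)t$, the same is true of $u_1Z_{1,t'}+u_2Z_{2,p_2t}$. We may therefore substitute this vector for $Y$ in the last bound.

Condition further on $V_1=(X_2,\dots,X_d)$ and on the second Brownian motion. This gives $p_1\mathbb V(b_1\mid Z_{1,t'},V_1)\le6\mathcal E$. By (9),
$$p_1\mathbb V(r_1\mid Z_{1,t'},V_1)\le16\,\mathcal E .$$

It remains to remove $V_1$. Let $\iota(t)=\mathbb E\|\rho_{1,t}^{V_1}-\rho_{1,t}\|^2$, so that $\int_0^\infty\iota=2I(X_1;V_1)\le2\delta$. Apply (2) with and without conditioning on $V_1$. Since $0\preceq(t'-t)\Phi\preceq\mathrm{Id}$,
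$$\mathbb E\big\|\mathbb E[r_1\mid Z_{1,t'},V_1]-\mathbb E[r_1\mid Z_{1,t'}]\big\|^2\le2\iota(t)+8\iota(t').$$
Because $\Phi\succeq0$, the integrand in (3) is at least $\omega_1(r)$. Hence
$$p_1\int_t^{(1+p_2)t}\omega_1(r)\,dr\le16\,\mathcal E(t)+2\iota(t)+8\iota(t').$$
Integrating over $t$ turns the left side into $\frac{p_1p_2}{1+p_2}\int_0^\infty r\omega_1(r)\,dr$. The second row is symmetric, so (8) follows.

### 4.4 The Hessians follow those of one Gaussian

Define
$$\chi_a(t)=\mathbb E\Big\|H_{a,t}-\frac{\mathrm{Id}}{1+t}\Big\|^2,\qquad\Lambda_a=\int_0^\infty t\,\chi_a(t)\,dt .$$
We claim that
$$p_1p_2\,\Lambda_a\le C\lambda\mathcal D\qquad(a=1,2).\tag{10}$$

Let $q_a(t)=t^2\|J_{a,t}-\mathrm{Id}/(1+t)\|^2$, so that $t\chi_a=t\omega_a+q_a/t$. By (4), $q_1(1)=0$. For either row, $J'=-J^2-\Omega$, where $\Omega\succeq0$ has trace $\omega$. On $[1,2]$ this implies
$$\frac d{dt}\|J_{1,t}-J_{2,t}\|^2\ge-4\|J_{1,t}-J_{2,t}\|^2-2(\omega_1+\omega_2).$$
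Integrate from $1$ to $t$, average over $t\in[1,2]$, and use (8). This gives $p_1p_2\,q_2(1)\le C\mathcal D$.

For either row, the same differential equation and (4) give
$$2q\Big(\frac1t-\frac1{1+t}-\frac1{t+1/\kappa}\Big)-2t\omega\ \le\ q'\ \le\ 2q\Big(\frac1t-\frac1{1+t}-\frac1{t+\kappa}\Big)+2t\omega .$$
Integrate the upper inequality forwards from $1$ and the lower one backwards from $1$. The integrating factors are
$$\pi_\pm(t)=\Big(\frac t{(1+t)(t+\kappa^{\pm1})}\Big)^2.$$
They satisfy
$$\frac{\pi_+(t)}{\pi_+(r)}\le4\min\Big(1,\frac{2\kappa r}t\Big)^2\quad(1\le r\le t),\qquad \frac{\pi_-(t)}{\pi_-(r)}\le4\min\Big(1,\frac{2\kappa t}r\Big)^2\quad(t\le r\le1).$$
Each bound has integral at most $C\log(2\kappa)$ against $dt/t$. Thus
$$\int_0^\infty q\,\frac{dt}t\le C\lambda\Big(q(1)+\int_0^\infty t\omega\,dt\Big),$$
which proves (10).

### 4.5 Extracting the Gaussian

We show that $\Gamma_{\mathrm{Id}}(X_a)\le C\Lambda_a$. Together with (7), (10) and
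$$p_1p_2(U_{i1}^2+U_{i2}^2)\ge\tfrac12\min(U_{i1}^2,U_{i2}^2),$$
this will finish the proof. We drop the subscript $a$.

Let $m_t=Z_t+(1+t)\rho_t$. If $X$ were Gaussian with identity covariance, this would be its mean. By (2) and (3),
$$\mathbb E\|m_t-m_r\|^2=\int_t^r(1+u)^2\chi(u)\,du.$$
Choose $t_0\in[1,2]$ with $t_0\chi(t_0)\le\Lambda$, and put $m=\mathbb E[m_{t_0}\mid X]$. The Gaussian Poincaré inequality gives $\mathbb E\|m-m_{t_0}\|^2\le9\Lambda$. So for $r\ge2$,
$$\mathbb E\|m-m_r\|^2\le v(r):=18\Lambda+2\int_1^r(1+u)^2\chi(u)\,du,\qquad\int_2^\infty\frac{v(r)}{r^2}\,dr\le17\Lambda .$$

Observe $m$ in fresh noise: let $W_\tau$ be the path, up to time $\tau$, of a new Brownian motion with drift $m$. Put $w_\tau=\mathbb E[m\mid W_\tau]$ and $e(\tau)=\mathbb E\|m-w_\tau\|^2$. The function $e$ is nonincreasing, and $I(X;W_\tau)=\frac12\int_0^\tau e$ [Guo et al., 2005]. The conditional form of this identity gives
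$$I(X;W_\tau)-I(Z_r;W_\tau)=I(X;W_\tau\mid Z_r)\le\tfrac\tau2\,v(r).\tag{11}$$

Fix $\tau\le\tau'$ and $b\ge2$, and set
$$D_r=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_r\mid W_{\tau'})\,\big\|\,\mathcal N(w_\tau,(1+r)\mathrm{Id})\big).$$
The Gaussian logarithmic Sobolev inequality [Gross, 1975] gives
$$D_r\le\frac{1+r}2\,\mathbb E\Big\|\rho_r^{W_{\tau'}}+\frac{Z_r-w_\tau}{1+r}\Big\|^2\le(1+r)\,\mathbb E\|\rho_r^{W_{\tau'}}-\rho_r\|^2+\frac{\mathbb E\|m_r-w_\tau\|^2}{1+r}.$$
By (11), the integral of $\mathbb E\|\rho_r^{W_{\tau'}}-\rho_r\|^2$ over $[b,2b]$ is at most $\tau'v(2b)$. Hence some $r\in[b,2b]$ satisfies
$$D_r\le3\tau'v(2b)+\tfrac2b\big(v(2b)+e(\tau)\big).\tag{12}$$
On the other hand, (11) gives
$$D_r\ge I(Z_r;W_{\tau'})-I(Z_r;W_\tau)\ge\tfrac{\tau'-\tau}2\,e(\tau')-\tfrac{\tau'}2\,v(2b).$$
For $\tau\le1$, take $\tau'=2\tau$ and $b=16/\tau$. The two bounds give
$$e(2\tau)\le15\,v(32/\tau)+\tfrac14e(\tau).$$
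Integrating over $(0,1]$ and absorbing the last term yields $\int_0^2e\le C\Lambda$. In particular, $I(X;W_1)$ and $e(1)$ are at most $C\Lambda$.

Now take $\tau=\tau'=1$ and $b=2$ in (12). Then $D_r\le C\Lambda$ for some $r\in[2,4]$. To return to time zero, put
$$\varphi(t)=(1+t)\Big(h(Z_t)-\frac T2\log\big(2\pi e(1+t)\big)\Big).$$
Direct calculation gives
$$(1+t)\big(D_t-I(Z_t;W_1)\big)=\tfrac12\big(\mathbb E\|X-w_1\|^2-T\big)-\varphi(t).$$
Moreover, $\varphi''=-\frac{1+t}2\chi$ and $\varphi'(\infty)=0$, so
$$\varphi(r)-\varphi(0)=\int_0^\infty\min(t,r)\,\frac{1+t}2\,\chi(t)\,dt\le\frac{1+r}2\Lambda.$$
Therefore $D_0\le I(X;W_1)+5D_r+\frac52\Lambda\le C\Lambda$. This proves Proposition 4.1. ∎

## 5 From Distributions to Individual Sequences

We first show that the assumption on maximal correlation can be arranged cheaply. The proof uses the convex envelope viewpoint of Anantharam et al. [2013].

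**Lemma 5.1.** *Let $S$ be a finitely supported random array. There is a finitely supported $W$ with $I(S;W)\le4I(S_1;S_2)$ such that, given any value of $W$, the maximal correlation of $S_1,S_2$ is at most $1/2$.*

*Proof.* Fix the conditional law of $S$ given $S_1$. For a law $q$ of $S_1$, let $\psi(q)=\mathsf H_q(S_2)-\frac14\mathsf H_q(S_1)$. Write the actual law as a finite mixture of laws $q_w$ that minimizes the average of $\psi$. A minimizer exists by compactness and Carathéodory's theorem. Let $W$ be the mixture index.

Comparison with the trivial mixture gives $\frac14I(S;W)\le I(S_2;W)\le I(S_1;S_2)$. If $f$ has mean zero under $q_w$, splitting $q_w$ into $q_w(1\pm\tau f)$ cannot lower the average. At second order in $\tau$, this says that $\mathbb E(\mathbb E[f\mid S_2])^2\le\frac14\mathbb Ef^2$ under $q_w$. ∎

We record two consequences of the definitions. Suppose that $\|y\|\le M$ and that $P$ is an $M^{O(1)}$-regular product model with $R_P(y)\le k$.

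First, $K(P)\le k$ and
$$|L(y_a)+\log P_a(y_a)|\le k+C\log M.\tag{13}$$
For one direction, use $P_a$ to code $y_a$. For the other, replace the factor $P_a$ by an arbitrary model and compare with $L(y)$.

Second,
$$\log P_a(y_a)\le CT\log M,\qquad L(y_a)\le CT\log M.\tag{14}$$
Indeed, $\log P_a$ varies by $O(1)$ on a cube of side $M^{-C}$ around $y_a$, and $y_a$ can be coded by $\mathcal N(0,M^2\mathrm{Id})$. When $P$ is $M$-regular, substituting this Gaussian for two factors also gives
$$\mathrm{gap}_{jl}(y)\le C(k+T\log M).\tag{15}$$

**Proposition 5.2.** *Let $\|y\|\le M$, $\|B^{\pm1}\|_2\le M^3$ and $k\ge d^2\log M$. Let $P,Q$ be $M$-regular product models with*
$$R_P(y)\le k,\qquad K(Q)\le k,\qquad|\det B|^TQ(By)\ge e^{-k}P(y).$$
*Then $T\|\bar B^\top\bar B-\mathrm{Id}\|^2\le Cd^3k\log M$, and for all $i$ and $j\ne l$,*
$$\min(\bar B_{ij}^2,\bar B_{il}^2)\,\mathrm{gap}_{jl}(y)\le Cd^2k\log^2M .$$

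*Proof.* Take $(j,l)=(1,2)$. If $k>T$, the claims follow from $\|\bar B^\top\bar B-\mathrm{Id}\|\le d$ and (15). Assume $k\le T$.

**Step 1: Rescaling.** By (13) and (14), there are rationals $\sigma_a'=\sigma_ae^{O(k/T)}\in[M^{-C},M^C]$, each with $O(\log M)$ digits, such that $(\sigma'_a)^TP_a(y_a)\in[1/2,2]$. Divide row $a$ by $\sigma_a'$ and transform $P$ accordingly.

Let $U$ be $B\operatorname{diag}(\sigma')$ with unit rows. Rescale the factors of $Q$ by rational approximations to the row lengths, with relative error $M^{-C}$.

These changes cost $O(d\log M)$ nats and preserve the class of twins. Each entry of $U$ is $e^{O(k/T)}$ times the corresponding entry of $\bar B$, so it suffices to prove the claims for $U$. After replacing $M$ by a fixed power of itself, the models are $M$-regular, $\|y\|\le M$, and
$$|\log P_a(y_a)|\le1,\qquad L(y)\ge-Ck,\qquad|\det U|^TQ(Uy)\ge e^{-Ck}.$$

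**Step 2: Arrays that resemble $y$.** Let $\eta=M^{-20}$, and let $z^0$ be a point of $\eta\mathbb Z^{d\times T}$ nearest to $y$. For a set $F$ of grid points put $\mathrm{vol}(F)=\eta^{dT}|F|$. In the ball of radius $M+2$, the logarithm of any $M^{12}$-regular product density varies by $O(1)$ over a grid cell. So does $\log Q(Uz)$.

Using a rational approximation of $U$ and numerical tests with constant slack, a program of length $Ck$ can list a set $F_0\ni z^0$ of grid points, all satisfying
$$\|z\|\le M+1,\qquad|\log P_a(z_a)|\le C\ \text{ for all }a,\qquad|\det U|^TQ(Uz)\ge e^{-Ck}.\tag{16}$$
Since $P_a$ integrates to one, row $a$ takes at most $C\eta^{-T}$ values on $F_0$. Thus $\mathrm{vol}(F_0)\le e^{Cd}$.

Suppose that a program of length $b$ lists a set $F\ni z^0$. A continuous density that is at least $1/(2\,\mathrm{vol}(F))$ on the cells of $F$ can be described in $b+C\log M$ nats. Comparing with $L(y)\ge-Ck$ gives
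$$\mathrm{vol}(F)\ge e^{-b-Ck}.\tag{17}$$
Let $k_1=\lceil C_1k\rceil$, where $C_1$ is a large constant fixed in Step 5. In particular, $\mathrm{vol}(F_0)\ge e^{-k_1}$.

**Step 3: Applying Proposition 4.1.** Take any $F\subseteq F_0$ with $\mathrm{vol}(F)\ge e^{-k_1}$, and let $S$ be uniform on $F$. Then
$$I(S_1;S_2)\le\sum_a\mathsf H(S_a)-\mathsf H(S)\le k_1+Cd.$$
Take $W$ from Lemma 5.1. Put $X=S+\eta\zeta+\eta G$, where $\zeta$ is uniform on the centered unit cube, $G$ is standard Gaussian, and both are independent of everything else. Given $W$, the maximal correlation of $X_1,X_2$ is still at most $1/2$.

Entropy is at most cross entropy. By (16) and regularity, for each $w$,
$$h(X_a\mid W=w)\le C,\qquad\sum_ih((UX)_i\mid W=w)\le T\log|\det U|+Ck .$$
So Proposition 4.1 applies conditionally, with $\kappa=M^{O(1)}$ and $\delta_w=Ck-h(X\mid W=w)$. Moreover,
$$h(X\mid W)\ge\mathsf H(S\mid W)+dT\log\eta\ge-Ck_1,$$
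so $\mathbb E\delta_W\le Ck_1$. Taking $F=F_0$ proves the claim about $U^\top U$.

Let $\theta=\min(U_{i1}^2,U_{i2}^2)$. By (15), we may assume $\theta\ge1/T$. Put $k'=Cd^2k_1\log^2M/\theta$. Proposition 4.1 supplies a covariance $\Sigma_W$ and auxiliary variables $W_1,W_2$, which we generate independently from $X_1,X_2$ given $W$. With $\Xi=(W,W_1,W_2)$ we have $I(S;\Xi)\le k'$. For suitable means $m_a=m_a(W,W_a)$,
$$\sum_{a=1}^2\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_a\mid W,W_a)\,\big\|\,\mathcal N(m_a,\Sigma_W)\big)\le k'.\tag{18}$$

**Step 4: One pair of Gaussians fits many points.** Add independent $\mathcal N(0,M^{-10}\mathrm{Id})$ noise to $X_a$, obtaining $X_a'$, and put $\Sigma'=\Sigma_W+M^{-10}\mathrm{Id}$. By data processing, (18) persists for $X_a'$ and $\Sigma'$. Also $h(X_a')\le\mathbb E[-\log P_a(X_a')]\le C$. Hence the total expected logarithmic loss of the two densities $\mathcal N(m_a,\Sigma')$ on $X_1',X_2'$ is at most $k'+C$.

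Now make three replacements:

1. Replace $X_a'$ by $X_a$. This does not increase the loss.
2. Replace $m_a$ by $\mathbb E[X_a\mid\Xi]$. This does not increase it either.
3. Replace $X_a-\mathbb E[X_a\mid\Xi]$ by $S_a-\mathbb E[S_a\mid\Xi]$. This costs at most $CM^{10}(M+1)\eta\sqrt T\le C$.

We obtain a product $\gamma_\Xi$ of two Gaussians with the same covariance such that $\phi=-\log\gamma_\Xi(S_1,S_2)$ has mean at most $k'+C$.

For every fixed $\xi$, the average of $\gamma_\xi$ over $F$ is at most $e^{k_1+Cd}$. Indeed, its sum over the relevant pairs of grid rows is at most $C\eta^{-2T}$, and every other row takes at most $C\eta^{-T}$ values. The variational formula for relative entropy now bounds the negative part of $\phi$:
$$\mathbb E\phi_-\le I(S;\Xi)+\log(1+e^{k_1+Cd}).$$
Consequently, some value $\xi$ satisfies
$$\mathbb E[\phi_+\mid\Xi=\xi]+\mathrm{KL}\big(\mathrm{Law}(S\mid\Xi=\xi)\,\big\|\,\mathrm{Law}(S)\big)\le Ck'.$$
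The event $-\log\gamma_\xi\le2Ck'$ has conditional probability at least $1/2$. By data processing, its probability under the uniform law on $F$ is at least $\frac14e^{-2Ck'}$.

Perturbing the parameters slightly, we have proved the following for an integer $k_2\le Ck'$ that does not depend on $F$.

> Every $F\subseteq F_0$ with $\mathrm{vol}(F)\ge e^{-k_1}$ has a subset of volume greater than $e^{-k_2}$ on which $\log\gamma(z_1,z_2)>-k_2$. Here $\gamma$ is a product of two Gaussians with rational parameters, means of norm at most $M+2$, and a common covariance at least $M^{-10}\mathrm{Id}$.

Such Gaussians are $M^{12}$-regular.

**Step 5: Reaching $y$ itself.** Start from $F_0$. While the remaining set has volume at least $e^{-k_1}$, search for a pair $\gamma$ and a subset as above, and remove the subset. The search is effective, because the parameters are rational and the inequalities to be verified are strict. Each search succeeds by Step 4. There are at most $e^{k_2+Cd}$ rounds.

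Since $k\le T$ and $\theta\ge1/T$, the whole procedure has a description of length
$$Ck+C\log(k_1k_2)\le Ck+C\log C_1,$$
where $C$ does not depend on $C_1$. For $C_1$ large enough, (17) shows that the final remainder cannot contain $z^0$.

Thus $z^0$ is removed in some round. The number of that round determines its $\gamma$, so $K(\gamma)\le Ck_2$. The twin $P'=\gamma\prod_{a>2}P_a$ has $K(P')\le Ck_2$ and $-\log P'(y)\le k_2+Cd$. Hence $R_{P'}(y)\le Ck_2$. Undoing Step 1 changes regularity by a fixed power of $M$, which determines $c_0$. This proves the proposition. ∎

**Proof of Theorem 2.1.** For (a), assume that the right side is finite. Choose $P,Q$ within $1$ of the infima defining $\mathrm{dep}_M(y)$ and $\mathrm{dep}_M(By)$. Push $P$ forward by a rational matrix within $M^{-C}$ of $B$. Regularity gives
$$L(By)\le K(P)+Cd^2\log M+T\log|\det B|-\log P(y).$$
Also $-\log Q(By)\le L(By)+R_Q(By)$ and $K(Q)\le R_Q(By)$. So Proposition 5.2 applies with
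$$k=C\big(\mathrm{dep}_M(y)+\mathrm{dep}_M(By)+d^2\log M\big).$$

For (b), put $g=\mathrm{gap}_{jl}(y)+\log M$. Take a twin $P$ within $1$ of the infimum, with covariances $\Sigma_j$ and $\Sigma_l=\nu^2\Sigma_j$, where $\nu>0$. Let $B$ send $(y_j,y_l)$ to $(\nu y_j+y_l,\ \nu y_j-y_l)$ and fix the other rows.

The image $Q$ of $P$ is again a product. The number $\nu$ can be computed from second differences of $\log P_j$ and $\log P_l$. Thus $K(Q)\le K(P)+C\log M$. Pulling models back through $B$ gives $L(By)\ge L(y)+T\log|\det B|-Cg$. It follows that $R_Q(By)\le Cg$.

For $a\in\{j,l\}$, compare $P_a$ with the Gaussian having the same mean and twice the covariance. By (13) and $g\le T$, the quadratic term in $-\log P_a(y_a)$ is $O(T)$. A second use of (13) gives
$$\log\sigma_a=\frac1{2T}\log\det\Sigma_a+O(1).$$
So $\sigma_l/(\nu\sigma_j)$ is bounded above and below by constants, which gives the bound on the shares. By (13) and (14), $M^{-C}\le\nu\le M^C$. This gives the norm bounds on $B$ and the regularity of $Q$. ∎

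**Proof of Theorem 2.2.** By (1), Proposition 5.2 applies with $Q=P$ and $k=R_P(s)+d^2\log M$. In each row of $\bar B$, every squared entry except the largest is at most $Cd^2k\log^2M/\mathrm{gap}(s)$. With a large enough constant in the definition of $\epsilon$,
$$\sum_i\big(1-\max_j\bar B_{ij}^2\big)\le\epsilon^2/2\le1/8.$$
The condition $\epsilon\le1/2$ and (15) force $T$ to exceed a large multiple of $d^4k\log M$. Hence $\|\bar B^\top\bar B-\mathrm{Id}\|<1/2$, and two rows cannot have their largest entries in the same column. These entries therefore define a signed permutation matrix $\Pi$ with $\|\bar B-\Pi\|\le\epsilon$.

Finally, $\|\bar B^{-1}-\Pi^\top\|_2\le2\epsilon$, and the columns of $\hat A$ are multiples of those of $A\operatorname{diag}(\sigma)\bar B^{-1}$. This gives the bound on $d(\hat A,A)$. ∎
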